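# Almost everywhere convergence of Rayleigh quotient iteration for hyperbolic quadratic and rescaled definite nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Rayleigh quotient iteration (RQI) for Hermitian nonlinear eigenvalue problems $T(\lambda)v=0$ without assuming a good starting vector. We prove that unmodified RQI converges, with an ultimately cubic rate, from almost every starting vector for every hyperbolic quadratic problem, and for the two outer spectral zones of every hyperbolic matrix polynomial. The same holds for every analytic problem with an everywhere defined Rayleigh functional on a compact interval, in the sense of (2.1), once $T(\mu)$ is multiplied by $e^{c\mu}$ with $|c|$ large enough. If $T'\succ0$ and $-\sigma T'\preceq T''\preceq\sigma T'$ with $\sigma>0$, then $|c|\ge\sigma$ suffices, whereas every $|c|<\sigma/2$ admits examples with attracting cycles. For the problems covered by these convergence results, inexact solves with summable tolerances give convergent shifts from every starting vector, and the only possible failure is an approach to 2-cycles. The proofs rest on a new monotone quantity, which replaces the residual norm in the theorem of Parlett and Kahan.

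**Key words.** nonlinear eigenvalue problems, Rayleigh functional, global convergence, hyperbolic matrix polynomials, inexact solves

**AMS subject classifications.** 65F15, 65H17, 15A22.

## 1. Introduction

Hermitian nonlinear eigenvalue problems (NEPs) $T(\lambda)v=0$ with a Rayleigh functional occur in damped vibrations, fluid-solid interaction and models of quantum dots; see the surveys [6, 9]. The classical example is the overdamped quadratic problem of Duffin [3]. A basic Newton-type method for these problems is Rayleigh quotient iteration (RQI), also called Rayleigh functional iteration, of which an early form is due to Lancaster [10]. Each step evaluates the Rayleigh functional $\rho$ of the current vector $x$ and solves $T(\rho)y=T'(\rho)x$.

For linear Hermitian problems, RQI needs no good starting vector. Parlett and Kahan [14] proved that the shifts always converge, and that the iterates either converge to an eigenvector or approach an unstable 2-cycle; see also [13, Ch. 4]. Batterson and Smillie [1] showed that failure is confined to a set of measure zero. They also showed that it can occur on open sets for real nonsymmetric matrices [2].

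For NEPs, the theory of RQI is, to our knowledge, only local. Cubic convergence near an eigenpair is well known [9, 15]. Szyld and Xue [16] determined how the order depends on the accuracy of the inner solves, and left global convergence aside. Multiple eigenvalues are treated in [17]. The analyses of residual inverse iteration in [4] and of iterative contour integral methods in [8] are local as well. The available global results concern other algorithms. The safeguarded iteration converges globally to extreme eigenvalues, but solves a linear eigenproblem in each step [12], and descent methods are studied in [18]. A hyperbolic polynomial can also be linearized to a definite pencil [7], but RQI for that pencil is a different iteration, on longer vectors.

The proof of Parlett and Kahan uses a fixed inner product, in which the Rayleigh quotient minimizes the residual. For a NEP, the form $T'(\rho)$ moves with the shift and may be indefinite, and the minimizing property is lost. The conclusion can fail too, even for a $2\times2$ diagonal rational problem with $T'\succ0$.

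In this paper, we give a differential inequality, called admissibility, under which the global theory can be recovered. Hyperbolic quadratic problems are admissible as they stand, with no condition on their spectral gaps, multiplicities or dimension. Every problem that is definite in the sense of (2.1) becomes admissible after multiplication by a scalar exponential. This changes neither the eigenpairs nor the Rayleigh functional, and it changes RQI only by adding $cx$ to $y$. For admissible problems, we classify the limiting behavior of inexact RQI with summable tolerances. For analytic admissible problems and exact solves, we prove convergence from almost every starting vector.

Section 2 describes the problem and reduces it to a normal form. In Section 3, we construct the monotone quantity. Section 4 contains the convergence theorems, and Section 5 gives their applications and the counterexamples. Conclusions follow in Section 6.

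## 2. Preliminaries

In this section, we define the class of problems and the iteration, and we record the local estimate needed later.

**2.1. Problem description.** Let $T:[a,b]\to\mathbb C^{n\times n}$ be Hermitian-valued and twice continuously differentiable. We call $T$ *definite* if

$$T(a)\prec0\prec T(b),\qquad x^HT'(\mu)x>0\ \text{ whenever } x\ne0 \text{ and } x^HT(\mu)x=0. \tag{2.1}$$

For $x\neq0$, the equation $x^HT(\mu)x=0$ then has a unique root $\rho(x)\in(a,b)$, the *Rayleigh functional*. By the implicit function theorem, $\rho$ is as smooth as $T$.

Monotonicity of matrix functions refers to the order $\preceq$. "Almost every" and "null" refer to surface measure on the unit sphere of $\mathbb C^n$. If $T$ is real, all statements and proofs also hold in $\mathbb R^n$.

**2.2. The iteration.** The algorithm is the inexact RQI of [16, Section 3.2].

ALGORITHM 2.1. **Rayleigh quotient iteration**

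Choose a unit vector $x_0$ and tolerances $\tau_i\in[0,1)$. For $i=0,1,2,\dots$

1. Compute $\rho_i=\rho(x_i)$. If $T(\rho_i)$ is singular, stop with the eigenvalue $\rho_i$.
2. Find $y_i$ with $\|T'(\rho_i)x_i-T(\rho_i)y_i\|_2\le\tau_i\|T'(\rho_i)x_i\|_2$.
3. Set $x_{i+1}=y_i/\|y_i\|_2$.

Since $T'(\rho_i)x_i\ne0$, we have $y_i\ne0$. *Exact RQI* is the case $\tau_i\equiv0$. Nonzero vectors $x,z$ form a *2-cycle* with shift $\mu$ if, for some $s>0$,

$$\rho(x)=\rho(z)=\mu,\qquad T(\mu)z=sT'(\mu)x,\qquad T(\mu)x=sT'(\mu)z. \tag{2.2}$$

**2.3. Admissible problems and their normal form.**

DEFINITION 2.2. *The function $T$ is admissible if $T(a)\prec0\prec T(b)$ and there is a positive $C^2$ function $\varphi$, with $\ell=\varphi'/\varphi$ nowhere zero, such that $F=T/\varphi$ satisfies*

$$F'\succ0,\qquad -|\ell|F'\preceq F''-\frac{\ell'}{\ell}F'\preceq|\ell|F'\qquad\text{on }[a,b]. \tag{2.3}$$

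Admissible problems are definite. If $\varphi'<0$, we replace $T(\mu)$ by $-T(-\mu)$ and $\varphi(\mu)$ by $\varphi(-\mu)$. This preserves (2.3) and affects only the signs of the shifts and iterates.

Suppose then that $\varphi'>0$. Since $\varphi''/\varphi'=\ell+\ell'/\ell$, the two-sided inequality in (2.3) is equivalent to

$$F'/\varphi'\ \text{ is nonincreasing},\qquad \varphi^2F'/\varphi'\ \text{ is nondecreasing}. \tag{2.4}$$

Now take $\varphi(\mu)$ as the new spectral variable. This multiplies each $y_i$ by a positive scalar, and leaves the $x_i$ and the relative residuals unchanged. We obtain the *normal form*

$$T(\mu)=\mu F(\mu),\quad 0<a<b,\quad F'\succ0,\quad F'\text{ nonincreasing},\quad \mu^2F'\text{ nondecreasing}. \tag{2.5}$$

In this form, define

$$W(\mu)=\mu F'(\mu),\qquad N_\mu=W(\mu)^{-1}F(\mu),\qquad \langle v,w\rangle_\mu=\operatorname{Re}\,v^HW(\mu)w,$$

and let $\|\cdot\|_\mu$ be the associated norm. The matrix $N_\mu$ is self-adjoint in this inner product. Since $T=\mu WN_\mu$ and $T'=W(I+N_\mu)$, a step of exact RQI is, up to a positive factor in $y$,

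$$\alpha=\rho(x),\qquad N_\alpha u=x,\qquad y=x+u. \tag{2.6}$$

We call any solution of (2.6) with $x\ne0$ an *exact step*, even if $N_\alpha$ is singular. Replacing $F(\mu)$ by $X^HF(\alpha\mu)X$, where $X=W(\alpha)^{-1/2}$, preserves (2.5). Thus, when studying one shift $\alpha$, we may assume that

$$\alpha=1,\qquad W(1)=F'(1)=I. \tag{2.7}$$

**2.4. Local convergence.** Estimates of the following kind are known [16, 17]. We include a proof that covers multiple eigenvalues and inexact solves together.

LEMMA 2.3. *Let $T$ be definite, let $\lambda$ be an eigenvalue, and put $e_i=\operatorname{dist}(x_i,\ker T(\lambda))$. If $e_i$ and $\tau_i$ are sufficiently small and the algorithm does not stop, then*

$$\rho_i-\lambda=O(e_i^2),\qquad e_{i+1}=O\big(e_i^2(e_i+\tau_i)\big),\qquad \operatorname{dist}(x_{i+1},\operatorname{span}\{x_i\})=O(e_i+\tau_i). \tag{2.8}$$

*Proof.* Let $Q$ be the orthogonal projector onto $\ker T(\lambda)$. By (2.1), $QT'(\lambda)Q$ is positive definite on this kernel. As $x_i^HT(\lambda)x_i=O(e_i^2)$, we obtain $\delta=\rho_i-\lambda=O(e_i^2)$. Also $\delta\ne0$, because the algorithm does not stop.

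Write $T(\rho_i)x_{i+1}=s\,(T'(\rho_i)x_i+O(\tau_i))$ with $s=1/\|y_i\|_2$. Multiplication by $(Qx_i)^H$ gives $s=O(\delta)$. With $z=sx_i-\delta x_{i+1}$, Taylor expansion then yields

$$T(\lambda)x_{i+1}=T'(\lambda)z+O\big(|\delta|(|\delta|+\tau_i)\big).$$

Hence $e_{i+1}=O(\delta)$ and $(I-Q)z=O(\delta e_i)$. Applying $Q$ to the same equation gives $Qz=O(\delta(e_i+\tau_i))$. Therefore $z=O(\delta(e_i+\tau_i))$, which implies the last two estimates. □

## 3. A monotone quantity

In this section, $T$ is in the normal form (2.5). For an exact step (2.6), write $N=N_\alpha$, omit the subscript $\alpha$ from norms and inner products, and define

$$d=\langle y,Ny\rangle,\qquad A=\frac{\|y\|^2+2|d|}{\|Ny\|^2},\qquad \Psi=\frac{A}{\alpha^4}. \tag{3.1}$$

We will show that $\Psi$ never decreases. The next shift $\beta=\rho(y)$ exceeds $\alpha$ exactly when $d<0$. The absolute value in (3.1) therefore allows different arguments for the two directions in which the shift can move.

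**3.1. Lower bounds that do not involve the linear solve.** For a test vector $\zeta$, let

$$R(x,\mu,\zeta)=\max\left\{\frac{\|x\|_\mu^2}{\|N_\mu x\|_\mu^2},\ \frac{2\langle x,\zeta\rangle_\mu-\|N_\mu\zeta\|_\mu^2-3\|x\|_\mu^2}{\|x\|_\mu^2+\|N_\mu x\|_\mu^2}\right\},$$

with the value $+\infty$ if $N_\mu x=0$. This function is unchanged when $x$ and $\zeta$ are scaled by the same factor.

LEMMA 3.1. *Consider an exact step with $\|x\|=1$, and put $r=\|Nx\|$. Then $r\ge1/\|u\|$, $\|y\|\ge1/r$ and $\|Ny\|^2=1+r^2$. Moreover,*

$$u=(d-2)x+\frac{Nx}{r^2}+g,\qquad A=\frac1{r^2}+\frac{\|g\|^2+d^2+2|d|-2d}{1+r^2}, \tag{3.2}$$

*where $g$ is orthogonal to $x$ and $Nx$. For every $\zeta$, we have $A\ge R(x,\alpha,\zeta)$.*

*Proof.* We have $\langle x,Nx\rangle=0$, $\langle u,Nx\rangle=1$, $Ny=Nx+x$ and $d=2+\langle u,x\rangle$. These give the bound on $r$, the formula for $\|Ny\|$ and the decomposition of $u$. It follows that

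$$\|y\|^2=(d-1)^2+r^{-2}+\|g\|^2=\|u\|^2-3+2d.$$

The first expression proves $\|y\|\ge1/r$ and (3.2), and hence $A\ge r^{-2}$. The second gives $A\ge(\|u\|^2-3)/(1+r^2)$. Finally,

$$\|u\|^2\ge2\langle u,N\zeta\rangle-\|N\zeta\|^2=2\langle x,\zeta\rangle-\|N\zeta\|^2.\qquad\square$$

To compare two consecutive steps, it is now enough to find one $\zeta$ for which $R(y,\beta,\zeta)$ is large.

**3.2. Steps that do not increase the shift.**

LEMMA 3.2. *If $\beta\le\alpha$, then $R(y,\beta,0)\ge(\beta/\alpha)^4A$.*

*Proof.* Assume (2.7), and write $\beta=1-h$. Then $F(\beta)=N-hB$, where $B=\int_0^1F'(1-th)\,dt$ satisfies $I\preceq B\preceq F'(\beta)$. From $y^HF(\beta)y=0$ we obtain $d=h\,y^HBy\ge0$. Therefore

$$y^HF(\beta)F'(\beta)^{-1}F(\beta)y\le y^HF(\beta)B^{-1}F(\beta)y=y^HNB^{-1}Ny-hd\le\|Ny\|^2.$$

Also $\|y\|^2+2d\le(1+2h)\,y^HBy$. Consequently,

$$\frac{\|y\|_\beta^2}{\|N_\beta y\|_\beta^2}\ge\frac{\beta^2\,y^HBy}{\|Ny\|^2}\ge\frac{\beta^2A}{1+2h}\ge\beta^4A,$$

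because $(1+2h)(1-h)^2\le1$ for $0\le h<1$. □

**3.3. Steps that increase the shift.** In this direction, the change of inner product works against us. We compensate by using the second entry in the definition of $R$, with a test vector in $\operatorname{span}\{x,y\}$.

LEMMA 3.3. *If $\beta=(1+h)\alpha$ with $h>0$, then $h<1/3$, and there is a vector $\zeta$ with $\|\zeta\|\le13(1+A)\|y\|$ such that*

$$R(y,\beta,\zeta)\ge(1+h/10)\,(\beta/\alpha)^4A.$$

*Proof.* Assume (2.7) and $\|y\|=1$. Thus $\beta=1+h$, and unmarked norms are Euclidean. Put

$$V=\beta^2F'(\beta),\qquad \bar V=\frac\beta h\int_1^\beta F'(\mu)\,d\mu .$$

The matrix $\bar V$ is a weighted average of $\mu^2F'(\mu)$, so (2.5) gives

$$I\preceq\bar V\preceq V\preceq\beta^2I. \tag{3.3}$$

Define

$$H=\beta N+hI,\qquad B=\beta F(\beta)=H+h(\bar V-I),\qquad f=Hy,\qquad \omega=h\,y^H(\bar V-I)y\ge0.$$

Since $y^HBy=0$, we have

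$$\langle y,f\rangle=-\omega,\qquad d=-\frac{h+\omega}{\beta},\qquad \beta^2\|Ny\|^2=\|f\|^2+2h\omega+h^2. \tag{3.4}$$

*Step 1: the length of the step.* From (2.6),

$$\langle x,Ny\rangle=\|x\|^2,\qquad d=\|x\|^2+\langle x,y\rangle. \tag{3.5}$$

Hence $\|2x+y\|^2=1+4d$ and $\langle2x+y,\,y+Ny\rangle=1+3d$. The Cauchy–Schwarz inequality gives $(1+3d)^2\le(1+4d)(1+2d+\|Ny\|^2)$, that is,

$$d^2\le(1+4d)\|Ny\|^2.$$

It follows that $h/\beta\le|d|<1/4$. Thus $h<1/3$, and

$$A\le\Big(\frac1{|d|}+2\Big)\Big(\frac1{|d|}-4\Big)\le\frac{(1+3h)(1-3h)}{h^2}. \tag{3.6}$$

Since $\|2x+y\|\le1$, we also have $\|x\|\le1$ and $\|u\|\le2$.

*Step 2: the test vector.* Set

$$\kappa=1-2h,\qquad q=\frac{A}{\beta(1+3h)},\qquad k=\frac{2(1+q)}\kappa,\qquad \zeta=ku-qy.$$

The bound on $\|\zeta\|$ follows from $\kappa>1/3$ and $q\le A$. We also use the constants

$$\Gamma=\frac{1+8h}{\kappa},\qquad S=\Gamma q,\qquad L=1+\frac q\Gamma,\qquad m=k-q,\qquad p=k\beta-q.$$

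They satisfy

$$2p-3-S=\Gamma L+hk,\qquad \Gamma\ge\beta^2,\qquad L\le m\le h^{-2}. \tag{3.7}$$

The identity follows from $k(2+h)=(1+q)(3+\Gamma)$. The bounds $\Gamma\ge\beta^2$ and $m\ge2+q\ge L$ are immediate. For the last inequality, (3.6) gives $qh^2\le(1-3h)/\beta$, so that

$$\kappa mh^2=2h^2+(1+2h)qh^2\le\frac{1-h-4h^2+2h^3}{\beta}\le\frac{1-h-2h^2}{\beta}=\kappa .$$

Since $(I+N)u=y$ and $I+H=\beta(I+N)$, we have

$$\zeta+N\zeta+qNy=my,\qquad \zeta+H\zeta+qf=py. \tag{3.8}$$

We claim that $R(y,\beta,\zeta)\ge S$. As $W(\beta)=V/\beta$ and $N_\beta=V^{-1}B$, it suffices to prove that

$$G:=2\operatorname{Re}\,y^HV\zeta-(3+S)\,y^HVy-\zeta^HBV^{-1}B\zeta-S\,y^HBV^{-1}By\ \ge\ 0. \tag{3.9}$$

*Step 3: separating the change of inner product.* Let $\varepsilon=\beta^2-1=h(2+h)$, and put

$$P_1=\frac{\bar V-I}{\varepsilon},\qquad P_2=\frac{V-\bar V}{\varepsilon},\qquad P_0=I-P_1-P_2.$$

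By (3.3), these matrices are positive semidefinite. Write $\langle v,w\rangle_{[j]}=\operatorname{Re}\,v^HP_jw$, and let $\|\cdot\|_{[j]}$ be the corresponding seminorm. We have

$$V=P_0+\beta^2P_1+\beta^2P_2,\qquad Bv=P_0Hv+P_1(Hv+\varepsilon hv)+P_2Hv.$$

Maximizing $2\operatorname{Re}\,z^HBv-z^HVz$ over $z$ separately in the three terms gives

$$\begin{aligned}
v^HBV^{-1}Bv&\le\|Hv\|_{[0]}^2+\beta^{-2}\|Hv+\varepsilon hv\|_{[1]}^2+\beta^{-2}\|Hv\|_{[2]}^2\\
&=\|Hv\|^2+\varepsilon\Big(h^2\|v\|_{[1]}^2-\|Nv\|_{[1]}^2-\beta^{-2}\|Hv\|_{[2]}^2\Big).
\end{aligned}$$

The equality uses $Hv-hv=\beta Nv$. Taking $v=\zeta$ and $v=y$, we obtain $G\ge G_0+\varepsilon(G_1+G_2)$, where

$$\begin{aligned}
G_0&=2\langle\zeta,y\rangle-\|H\zeta\|^2-3-S-S\|f\|^2,\\
G_1&=2\langle\zeta,y\rangle_{[1]}-(3+S+h^2S)\|y\|_{[1]}^2-h^2\|\zeta\|_{[1]}^2+\|N\zeta\|_{[1]}^2+S\|Ny\|_{[1]}^2,\\
G_2&=2\langle\zeta,y\rangle_{[2]}-(3+S)\|y\|_{[2]}^2+\beta^{-2}\big(\|H\zeta\|_{[2]}^2+S\|f\|_{[2]}^2\big).
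\end{aligned}$$

*Step 4: the terms $G_1$ and $G_2$.* Since $L=1+q^2/S$, each seminorm satisfies $\|v\|^2+S\|w\|^2\ge\|v+qw\|^2/L$. By (3.7) and (3.8),

$$\|N\zeta\|_{[1]}^2+S\|Ny\|_{[1]}^2\ge\frac1m\|\zeta-my\|_{[1]}^2\ge h^2\|\zeta\|_{[1]}^2-2\langle\zeta,y\rangle_{[1]}+m\|y\|_{[1]}^2.$$

Therefore

$$G_1\ge(m-3-S-h^2S)\|y\|_{[1]}^2. \tag{3.10}$$

In the same way, completing a square gives

$$\begin{aligned}
G_2&\ge(2p-3-S)\|y\|_{[2]}^2+2\langle\zeta-py,y\rangle_{[2]}+\frac{\|\zeta-py\|_{[2]}^2}{\beta^2L}\\
&\ge(2p-3-S-\beta^2L)\|y\|_{[2]}^2\ \ge\ 0.
\end{aligned} \tag{3.11}$$

*Step 5: the term $G_0$.* Let $w=Hu$, so that $w=\beta y-u=x+hy$. Then

$$H\zeta=kw-qf,\qquad \langle\zeta,y\rangle=p-k\langle w,y\rangle,\qquad \langle w,f\rangle=-\beta\omega-\langle w,y\rangle.$$

Substituting $x=w-hy$ in the second identity of (3.5), and using (3.4), we find

$$\|w\|^2+\kappa\langle w,y\rangle=-(\omega+h^3)/\beta.$$

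Since $2k(1+q)=k^2\kappa$, it follows that

$$\begin{aligned}
2\langle\zeta,y\rangle-\|H\zeta\|^2&=2p-k^2\big(\|w\|^2+\kappa\langle w,y\rangle\big)-2kq\beta\omega-q^2\|f\|^2\\
&\ge2p+\frac k\beta(k-2q\beta^2)\,\omega-q^2\|f\|^2 .
\end{aligned}$$

Here $k-2q\beta^2\ge2/\kappa$, because $\kappa\beta^2\le1$. Next, (3.4) and the definitions of $A$ and $q$ give

$$q\big(\|f\|^2+2h\omega+h^2\big)=1+\frac{2\omega}{1+3h}.$$

Multiplying by $q+\Gamma$ and discarding nonnegative terms on the left, we obtain

$$(q^2+S)\|f\|^2\le(q+\Gamma)\Big(1+\frac{2\omega}{1+3h}\Big)-hS\omega.$$

By (3.7) and $\Gamma L=q+\Gamma$, we conclude that

$$G_0\ge hk+\Big(\frac{2k}{\beta\kappa}-\frac{2(q+\Gamma)}{1+3h}+hS\Big)\omega. \tag{3.12}$$

*Step 6: conclusion.* We have $\omega=h\varepsilon\|y\|_{[1]}^2$. Since $\|y\|_{[1]}\le1$, we also have $hk\ge\varepsilon\|y\|_{[1]}^2\,k/(2+h)$. Thus (3.10)–(3.12) give $G\ge\varepsilon\|y\|_{[1]}^2\,\Theta$, where

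$$\Theta=k\Big(1+\frac1{2+h}+\frac{2h}{\beta\kappa}\Big)-\Big(3+q+S+\frac{2h(q+\Gamma)}{1+3h}\Big).$$

Use $2/(2+h)\ge1-h/2$, $1/(\beta\kappa)\ge1+h$ and $(1+8h)/(1+3h)\le3$. Then

$$\kappa\Theta\ge(1+q)\big(3+\tfrac72h+4h^2\big)-3-q(2+8h-4h^2)\ge q\big(1-\tfrac92h+8h^2\big)>0,$$

since the last quadratic has negative discriminant. This proves (3.9), and so $R(y,\beta,\zeta)\ge S$.

It remains to estimate $S$. The arithmetic–geometric mean inequality gives $45h^3+\frac45+\frac45\ge9h$. Hence

$$\kappa(1+3h)\beta^5=1+6h+9h^2-10h^3-45h^4-54h^5-29h^6-6h^7\le1+\tfrac{38}5h.$$

For $h<1/3$, it follows that

$$\frac{S}{\beta^4A}=\frac{1+8h}{\kappa(1+3h)\beta^5}\ge\frac{1+8h}{1+38h/5}\ge1+\frac h{10}.\qquad\square$$

Apply Lemma 3.2 or 3.3 to one step, and Lemma 3.1 to the next. With $t_+=\max\{t,0\}$, we obtain the following result.

THEOREM 3.4. [Monotonicity] *Let $T$ be admissible and in the normal form (2.5). For exact RQI, the quantities*

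$$\Psi_i=\frac{x_{i+1}^HW(\rho_i)x_{i+1}+2\,|x_{i+1}^HF(\rho_i)x_{i+1}|}{\rho_i^4\;x_{i+1}^HF(\rho_i)W(\rho_i)^{-1}F(\rho_i)x_{i+1}}$$

*satisfy $\Psi_{i+1}\ge\big(1+\frac1{10}(\rho_{i+1}/\rho_i-1)_+\big)\Psi_i$ as long as the iteration continues.*

## 4. Global convergence

In this section, we first determine the possible limits of inexact RQI. We then show that, for analytic problems and exact solves, almost every starting vector leads to an eigenpair.

**4.1. Inexact Rayleigh quotient iteration.** Let $T$ be in normal form, let $\sum\tau_i<\infty$, and suppose that Algorithm 2.1 does not stop. To match (2.6), we replace $y_i$ by $\rho_iy_i$.

Suppose first that $\{y_i\}$ is unbounded. Then $T(\rho_i)x_{i+1}\to0$ along a subsequence. By compactness, a further subsequence of $(\rho_i,x_{i+1})$ converges to an eigenpair. Since $\tau_i\to0$, Lemma 2.3 applies inductively from some index on, and $e_i\to0$ at least quadratically. The last estimate in (2.8) is summable, so $x_i$ converges in direction to an eigenvector.

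Now suppose that $\{y_i\}$ is bounded. The estimates below hold for large $i$, with constants independent of $i$. We begin by replacing each step with an exact step for a nearby problem.

The vectors $u_i=y_i-x_i$ are bounded, and $N_{\rho_i}u_i=x_i+O(\tau_i)$. Consider the cubic

$$\eta\mapsto\langle u_i,(N_{\rho_i}-\eta I)^3u_i\rangle_{\rho_i}.$$

Its value at zero is $O(\tau_i)$. Its derivative, $-3\|(N_{\rho_i}-\eta I)u_i\|_{\rho_i}^2$, is bounded away from zero on a fixed interval about zero. Hence it has a root $\eta_i=O(\tau_i)$. Put

$$\hat F_i(\mu)=F(\mu)-\eta_iW(\rho_i),\qquad \hat x_i=(N_{\rho_i}-\eta_iI)u_i,\qquad \hat y_i=\hat x_i+u_i.$$

The function $\hat F_i$ has the same derivative as $F$, and $\hat F_i(a)\prec0\prec\hat F_i(b)$. By construction, $(\hat x_i,u_i,\hat y_i)$ is an exact step for $\hat F_i$ with shift $\rho_i$. Moreover, $\hat x_i=x_i+O(\tau_i)$ and $\hat y_i=y_i+O(\tau_i)$.

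Denote the quantities of (3.1) and Lemma 3.1 for this step by $d_i,A_i,\Psi_i,r_i,g_i$. That lemma shows that $r_i$, $\|\hat y_i\|_2$ and $A_i$ are bounded above and away from zero. Since $F'$ is uniformly positive definite, the Rayleigh functional $\beta_i$ of $\hat y_i$ for $\hat F_i$ satisfies $\beta_i=\rho_{i+1}+O(\tau_i)$.

Let $R_i$ be the function $R$ for $\hat F_i$. Lemmas 3.1–3.3 provide bounded vectors $\zeta_i$ such that

$$R_i\Big(\frac{\hat y_i}{\|y_i\|_2},\beta_i,\zeta_i\Big)\ge\beta_i^4\Big(1+\frac{(\beta_i/\rho_i-1)_+}{10}\Big)\Psi_i,\qquad \rho_{i+1}^4\Psi_{i+1}\ge R_{i+1}(\hat x_{i+1},\rho_{i+1},\zeta_i).$$

The vectors and matrices entering these two values of $R$ differ by $O(\tau_i+\tau_{i+1})$. The denominators are bounded away from zero, because $r_{i+1}$ is. The two values therefore differ by $O(\tau_i+\tau_{i+1})$, and there are constants $c_1,c_2>0$ with

$$\Psi_{i+1}\ge\Psi_i+c_1(\rho_{i+1}-\rho_i)_+-c_2(\tau_i+\tau_{i+1}).$$

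Since $\Psi_i$ is bounded, it converges, and $\sum(\rho_{i+1}-\rho_i)_+<\infty$. The shifts are bounded, so they converge as well. Write $\rho_i\to\rho_*$ and $A_i\to A_*>0$.

Because $\beta_i-\rho_i\to0$, we have $d_i\to0$. Thus both $A_i$ and $r_{i+1}^{-2}$ differ by $o(1)$ from $\|x_{i+1}\|_{\rho_*}^2/\|N_{\rho_*}x_{i+1}\|_{\rho_*}^2$. It follows that $r_i^{-2}\to A_*$, and (3.2) forces $g_i\to0$.

Let $(x,u)$ be a limit point of $(x_i,u_i)$, and put $N=N_{\rho_*}$ and $\Lambda=\sqrt{1+A_*}$. By (3.2),

$$u=A_*Nx-2x,\qquad Nu=x,\qquad \langle x,Nx\rangle_{\rho_*}=0.$$

In particular, $(A_*N^2-2N-I)x=0$. Scale so that $\|x\|_{\rho_*}=1$, and let $z=(x+u)/\Lambda$. Then

$$x=v_++v_-,\qquad z=v_+-v_-,\qquad Nv_\pm=\frac{\pm v_\pm}{\Lambda\mp1},\qquad \|v_\pm\|_{\rho_*}^2=\frac{\Lambda\mp1}{2\Lambda}. \tag{4.1}$$

These vectors satisfy (2.2) with $\mu=\rho_*$ and $s=\rho_*/\Lambda$. We have proved the following theorem.

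THEOREM 4.1. [Limits of inexact RQI] *Let $T$ be admissible and let $\sum\tau_i<\infty$. For every starting vector, either Algorithm 2.1 stops at an eigenvalue, or $\rho_i$ converges to some $\rho_*$ and one of the following holds.*

(a) *The limit $\rho_*$ is an eigenvalue, $x_i$ converges in direction to an associated eigenvector, and (2.8) holds with $\lambda=\rho_*$. The convergence is at least cubic if $\tau_i=O(e_i)$.*

(b) *Every limit point of $\{x_i\}$ belongs to a 2-cycle with shift $\rho_*$.*

**4.2. Exact Rayleigh quotient iteration.** We now show that alternative (b) is exceptional, as it is for linear problems [1]. At a 2-cycle, $T(\rho_*)$ or $T'(\rho_*)$ may be singular. We therefore apply the standard invariant cone argument directly to the equation of the iteration.

For given $\rho_*$ and $\Lambda>1$, let $\mathcal C$ be the compact set of pairs $(x,z)$ in (4.1), with both vectors rescaled to Euclidean length one.

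LEMMA 4.2. *Every such set $\mathcal C$ has a neighborhood $U$ for which the following set $Z$ is null: the starting vectors whose exact RQI sequence is infinite and satisfies $(x_i,x_{i+1})\in U$ for all $i$.*

*Proof.* Use (2.7) at $\alpha=\rho_*$; the change of coordinates preserves null sets. At this shift,

$$T=N,\qquad T'=I+N,\qquad 0\preceq T''\preceq2I,$$

where the last relation follows from (2.5). Let $U$ be the $\epsilon$-neighborhood of $\mathcal C$. For two sequences starting in $Z$, put

$$X_i=\tilde x_i-x_i,\qquad D_i=\rho(\tilde x_i)-\rho(x_i).$$

Suppose for the moment that $\|X_i\|=O(\epsilon)$. On $\mathcal C$, the vector $z$ is a fixed linear function of $x$, so $\|X_{i+1}\|=O(\epsilon)$ too. Both pairs of iterates are then within $O(\epsilon)$ of one pair $(x,z)\in\mathcal C$. Let $E_i$ denote any term of size $o(1)(\|X_i\|+\|X_{i+1}\|)$ as $\epsilon\to0$, uniformly in $i$.

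In $T(\rho_i)x_{i+1}=s_iT'(\rho_i)x_i$, the factor $s_i=\|T(\rho_i)x_{i+1}\|/\|T'(\rho_i)x_i\|$ is a $C^1$ function of the pair, equal to $1/\Lambda$ on $\mathcal C$. Subtracting the equations for the two sequences gives, for some real $\sigma_i$,

$$NX_{i+1}-\Lambda^{-1}(I+N)X_i=\sigma_iNz+D_i\big(\Lambda^{-1}T''x-T'z\big)+E_i. \tag{4.2}$$

The definition of $\rho$ and the normalization give

$$D_i=-2\langle Nx,X_i\rangle+E_i,\qquad D_{i+1}=-2\langle Nz,X_{i+1}\rangle+E_i,\qquad \langle z,X_{i+1}\rangle=E_i.$$

Take the inner product of (4.2) with $z$, and use $(I+N)z=\Lambda Nx$. The result is

$$D_{i+1}=\big(3-2\Lambda^{-1}\langle z,T''x\rangle\big)D_i+E_i.$$

By (4.1),

$$\langle z,T''x\rangle=v_+^HT''v_+-v_-^HT''v_-\le(\Lambda-1)/\Lambda.$$

The factor multiplying $D_i$ is thus at least $3-2(\Lambda-1)/\Lambda^2\ge5/2$.

Let $\Pi$ be the spectral projector of $N$ for the eigenvalues $\nu$ with $|1+\nu|>\Lambda|\nu|$. It annihilates $x$ and $z$. The matrix $I+N$ is invertible on the range of $\Pi$, and $N$ is invertible on its kernel. Projecting (4.2) onto these two spaces, we find constants $\gamma\in[1/2,1)$ and $C\ge1$ such that

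$$\|\Pi X_i\|\le\gamma\|\Pi X_{i+1}\|+C|D_i|+E_i,\qquad \|(I-\Pi)X_{i+1}\|\le\|(I-\Pi)X_i\|+C|D_i|+E_i.$$

For the second inequality, apply $N^{-1}$ and remove $\sigma_iz$ by orthogonal projection, using $\langle z,X_{i+1}\rangle=E_i$. With $a_i=\|\Pi X_i\|+4C|D_i|$ and $b_i=\|(I-\Pi)X_i\|$, these estimates yield

$$a_i\le\gamma a_{i+1}+E_i,\qquad b_{i+1}\le b_i+a_i+E_i. \tag{4.3}$$

Fix $K>\Lambda$ with $\gamma(K+1)<K$. For sequences that stay in $U$, we always have $a_i=O(\epsilon)$. Hence $b_i\le Ka_i$ implies $\|X_i\|=O(\epsilon)$, and (4.3) applies. It gives

$$a_i\le(\gamma+o(1))\,a_{i+1},\qquad b_{i+1}\le(\gamma(K+1)+o(1))\,a_{i+1}.$$

For small $\epsilon$, the condition $b_i\le Ka_i$ therefore persists, and it makes a nonzero $a_i$ grow geometrically. This is impossible. Any two distinct points of $Z$ must then satisfy $Ka_0<b_0$, and so

$$|\rho(\tilde x_0)-\rho(x_0)|<\|\tilde x_0-x_0\|/\Lambda.$$

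On the other hand, the gradient of $\rho$ at $x$ has norm $2\|Nx\|=2/\sqrt{\Lambda^2-1}>2/\Lambda$. For small $\epsilon$, the set $Z$ thus misses, near each of its points, an open cone about the gradient direction. By the Lebesgue density theorem, $Z$ is null. □

If $T(\mu)=0$ for some $\mu$, every vector is an eigenvector and RQI stops immediately with an eigenpair. We call such a problem *trivial*. This includes the case $n=1$.

LEMMA 4.3. *Let $T$ be admissible, real analytic and nontrivial. Outside a closed null set, the map $x_i\mapsto x_{i+1}$ of exact RQI is defined and is a local diffeomorphism. In particular, preimages of null sets are null.*

*Proof.* We keep the original spectral variable and assume $\varphi'>0$. At the largest eigenvalue $\lambda_{\max}$ we have $F\succeq0$, so $T'=\varphi'F+\varphi F'\succ0$. Hence $\det T'$, like $\det T$, has finitely many zeros in $[a,b]$. Each level set of $\rho$ is the zero set of a nonzero quadratic form, and is therefore null. We discard the level sets that correspond to these zeros.

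With all matrices evaluated at $\rho(x)$, define

$$j(x)=3x^HT'x-2\operatorname{Re}\,x^HT(T')^{-1}T''x.$$

The function $j(x)\det T'$ extends analytically to the whole sphere, which is connected. It is nonzero at an eigenvector for $\lambda_{\max}$. Its zero set is therefore null, and we discard it too.

At a remaining point $x$, the image $z$ satisfies $Tz=sT'x$ with $s>0$. A tangent variation $\dot x$ with $\dot z=0$ satisfies

$$\dot\rho\,T'z=sT'\dot x+s\dot\rho\,T''x+\dot s\,T'x,\qquad 2\operatorname{Re}\,x^HT\dot x=-\dot\rho\,x^HT'x.$$

Multiply the first equation by $x^HT(T')^{-1}$ and take real parts. This gives $j(x)\dot\rho=0$, so $\dot\rho=0$. Then $\dot x$ is a real multiple of $x$, and tangency forces $\dot x=0$. □

THEOREM 4.4. [Almost everywhere convergence of RQI] *Let $T$ be admissible, real analytic and nontrivial. For almost every starting vector, exact RQI converges to an eigenpair, and the convergence is ultimately at least cubic.*

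*Proof.* By Lemma 4.3, the starting vectors for which the iteration stops form a null set. Shrink each neighborhood $U$ of Lemma 4.2 to a finite union of sets from a fixed countable base that still covers $\mathcal C$. Only countably many distinct neighborhoods then occur.

In case (b) of Theorem 4.1, Section 4.1 shows that all limit points of $(x_i,x_{i+1})$ lie in a single set $\mathcal C$. Some iterate therefore lies in the corresponding null set $Z$. By Lemma 4.3, the starting vectors with this property form a countable union of null sets. All remaining starting vectors fall under case (a). □

## 5. Applications and counterexamples

In this section, we verify admissibility for two classes of problems, and we show that definiteness alone is not enough. Trivial problems are excluded throughout.

**5.1. Hyperbolic matrix polynomials.** A Hermitian matrix polynomial $P$ of degree $m\ge2$ is *hyperbolic* if its leading coefficient $M$ is positive definite and $x^HP(\mu)x$ has $m$ distinct real roots for every $x\ne0$. The ranges of the ordered roots are pairwise disjoint compact intervals, called the spectral zones [11, §31]. Overdamped quadratic problems are a special case.

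THEOREM 5.1. [Hyperbolic problems] *Let $P$ be hyperbolic, and let $\rho(x)$ be the largest root of $x^HP(\mu)x$. Then exact RQI for $P$ converges to an eigenpair, ultimately at least cubically, from almost every starting vector. Theorem 4.1 holds for inexact solves with summable tolerances. The same is true for the smallest root, and hence for both Rayleigh functionals of a hyperbolic quadratic problem.*

*Proof.* Choose points $\gamma_1<\dots<\gamma_{m-1}$ between consecutive zones, so that $(-1)^{m-j}P(\gamma_j)\succ0$. Choose $[a,b]\subset(\gamma_{m-1},\infty)$ with the last zone in its interior. Then $P(a)\prec0\prec P(b)$. For $\varphi(\mu)=\prod_j(\mu-\gamma_j)$, partial fractions give

$$F(\mu)=\frac{P(\mu)}{\varphi(\mu)}=\mu M+C-\sum_j\frac{K_j}{\mu-\gamma_j},\qquad K_j=-\frac{P(\gamma_j)}{\varphi'(\gamma_j)}\succ0.$$

Thus $F'$ is positive definite and nonincreasing. Since $\varphi'$ is positive and nondecreasing on $[a,b]$, the first condition in (2.4) holds.

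For the second, put $\varphi_j=\varphi/(\mu-\gamma_j)$. Then

$$\frac{\varphi^2F'}{\varphi'}=\frac{\varphi^2}{\varphi'}M+\sum_j\frac{\varphi_j^2}{\varphi'}K_j .$$

Let $t_j=1/(\mu-\gamma_j)>0$, so that $\ell=\sum_jt_j$. We have

$$\frac{\varphi''}{\varphi'}=\frac{\ell^2-\sum_lt_l^2}{\ell}\le\frac{\ell^2-t_j^2}{\ell}\le2(\ell-t_j)=\frac{2\varphi_j'}{\varphi_j}.$$

Each $\varphi_j^2/\varphi'$ is therefore nondecreasing, and so is $\varphi^2/\varphi'=(\mu-\gamma_j)^2\varphi_j^2/\varphi'$. Hence $P$ is admissible, and Theorems 4.1 and 4.4 apply. For the smallest root, consider $(-1)^mP(-\mu)$. □

The points $\gamma_j$ and the function $\varphi$ appear only in the proof. The algorithm does not need them.

**5.2. General definite problems.** For real $c$, the function $e^{c\mu}T(\mu)$ has the same eigenpairs and Rayleigh functional as $T$. Exact RQI for it reads

$$y_i=T(\rho_i)^{-1}T'(\rho_i)x_i+c\,x_i,\qquad x_{i+1}=y_i/\|y_i\|_2. \tag{5.1}$$

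THEOREM 5.2. [Convergence after scaling] *For every definite $T$, there is $c_0>0$ such that $e^{c\mu}T(\mu)$ is admissible whenever $|c|\ge c_0$. If $T'\succ0$ and $-\sigma T'\preceq T''\preceq\sigma T'$ with $\sigma>0$, one may take $c_0=\sigma$.*

*For these values of $c$, Theorem 4.1 applies to the scaled problem. If $T$ is also real analytic, then (5.1) converges to an eigenpair, ultimately at least cubically, from almost every starting vector.*

*Proof.* In the explicit case, take $\varphi=e^{c\mu}$ and $F=T$ in (2.3).

For the general case, we use Finsler's lemma [5]: if $X,Y$ are Hermitian and $x^HXx>0$ for all $x\ne0$ with $x^HYx=0$, then $X-sY\succ0$ for some real $s$. By (2.1), for each $\mu$ there is an $s$ with $T'(\mu)-sT(\mu)\succ0$. This condition is convex in $s$ and open in $\mu$, so a partition of unity gives a smooth choice $s(\mu)$. Put

$$F(\mu)=e^{-\int_a^\mu s}\,T(\mu),\qquad \varphi(\mu)=e^{c\mu+\int_a^\mu s}.$$

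Then $\varphi F=e^{c\mu}T$ and $F'\succ0$. The function $F$ does not depend on $c$, while $\ell=c+s$ and $\ell'=s'$. By compactness, (2.3) holds for all large $|c|$. □

The explicit threshold in Theorem 5.2 cannot be reduced by more than a factor of two. By a linear change of variable, it is enough to consider $\sigma=1$.

THEOREM 5.3. [Failure with insufficient scaling] *For every $|c|<1/2$, there is a real analytic, definite, diagonal $2\times2$ function $T$, with $T'\succ0$ and $-T'\preceq T''\preceq T'$, for which (5.1) fails to converge to an eigenpair on a nonempty open set of starting vectors.*

*Proof.* Choose $\theta$ with $\frac12+2c^2<\theta<1$. Let $T=\operatorname{diag}(f_1,f_2)$, where

$$\begin{aligned}
f_1(\mu)&=1+(\tfrac12-c)\big(\sinh\mu+\theta(\cosh\mu-1)\big),\\
f_2(\mu)&=-1+(\tfrac12+c)\big(\sinh\mu-\theta(\cosh\mu-1)\big).
\end{aligned}$$

Both functions satisfy $|f_j''|<f_j'$ and map $\mathbb R$ onto $\mathbb R$. Thus $T$ is definite on a sufficiently large interval.

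For $x=(\xi_1,\xi_2)^T$, put $t=\log|\xi_2/\xi_1|^2$, and let $g_j=f_j'/f_j+c$. Near $t=0$, the Rayleigh functional and the iteration are given by

$$t=\log\frac{f_1(\rho)}{-f_2(\rho)},\qquad t\mapsto t+2\log\left|\frac{g_2(\rho)}{g_1(\rho)}\right|.$$

At $\rho=0$, we have $t=0$, $g_1=-g_2=\frac12$ and $g_1'+g_2'=\theta-\frac12-2c^2$. Hence $t=0$ is a fixed point, with derivative

$$1-\frac{g_1'+g_2'}{g_1^2}=3+8c^2-4\theta\in(-1,1). \tag{5.2}$$

For all starting vectors with small $|t|$, the shifts converge to $0$, which is not an eigenvalue. □

EXAMPLE 5.4. The polynomial

$$P(\mu)=\operatorname{diag}(3\mu^2+10\mu-1,\ \mu^2-10\mu-3)$$

is hyperbolic, because $P(0)\prec0$. By Theorem 5.1, RQI for $P$ converges almost everywhere. On $\mu>0$, the rational function $P(\mu)/\mu$ has the same eigenpairs and Rayleigh functional, and its derivative is positive definite. For this function, with $c=0$, we find at $\mu=1$ that

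$$f_1=-f_2=12,\qquad g_1=-g_2=\tfrac13,\qquad g_1'=-\tfrac5{18},\qquad g_2'=\tfrac7{18}.$$

The left-hand side of (5.2) vanishes. Thus $(1,1)^T$ and $(1,-1)^T$ form a superattracting 2-cycle of RQI for $P(\mu)/\mu$.

## 6. Conclusions

We extended the global convergence theory of Rayleigh quotient iteration from linear Hermitian problems to admissible nonlinear ones. With exact solves, the unmodified iteration converges from almost every starting vector for hyperbolic quadratic problems and for the outer zones of hyperbolic matrix polynomials. It does so for every analytic definite problem after multiplication by a suitable exponential. Such a scalar factor preserves local cubic convergence, but it can decide whether attracting cycles exist. For admissible problems and summable inner tolerances, an approach to 2-cycles remains the only possible failure.

The results do not identify which eigenpair is reached, and they do not bound the number of steps before the cubic phase. We have not proved an almost everywhere statement for inexact solves. We also leave open whether scaling is needed for the inner zones of hyperbolic polynomials of degree three or more.
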